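\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\bq}{\begin{equation}}
\newcommand{\eq}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\jet}{\mathrm{j}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vor}{Vor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\begin{document}

\title[The Local Monge-Amp\`ere Equation between Unequal Dimensions]{Solvability and Convergent Approximation of the Local Monge-Amp\`ere Equation between Unequal Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

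\begin{abstract}
We study the local Monge-Amp\`ere type equation that McCann and Pass associated with optimal transport between unequal dimensions, and that Cassini and Hamfeldt proposed to solve numerically. For the quadratic cost from a convex body to an embedded submanifold, in any dimension and codimension, we prove that the equation has a viscosity solution after a unique constant $\kappa\geq0$ is added to the prescribed density. This constant counts the spurious local minima of a random function. It vanishes exactly when the transport problem is nested, and it bounds the distance from the solution to the Kantorovich potential. For positively curved submanifolds and log-concave densities on uniformly convex bodies, the solution is unique and classical. We then prove that a general class of monotone schemes, which includes the level set scheme of Cassini and Hamfeldt, computes $\kappa$. These schemes converge to the Kantorovich potential on every nested problem, with no assumption on its regularity. An explicit example shows that they can converge to a different function otherwise.
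\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $f$ and $g$ be probability densities on $X\subset\R^n$ and $Y\subset\R^m$, where $n<m$. Optimal transport between unequal dimensions asks for a mapping $T:Y\to \bar X$ that achieves
\bq\label{eq:ot}
\inf_{T\#g=f}\int_Y c(T(y),y)\,g(y)\,dy .
\eq
We consider the quadratic cost $\frac12\abs{\Phi(x)-y}^2$, where $\Phi$ embeds $\bar X$ in $\R^m$. Terms that depend on one variable do not affect the minimiser, so we take $c(x,y)=-\Phi(x)\cdot y$. The optimal mapping sends $y$ to the global minimiser of $u_*+c(\cdot,y)$, where $u_*$ is the Kantorovich potential.

McCann and Pass~\cite{MP} showed that $u_*$ satisfies a non-local equation of Monge-Amp\`ere type. They also introduced a local, degenerate elliptic version of it,
\bq\label{eq:local}
G[u](x):=\int_{\{y\in Y\,\mid\,\nabla u(x)+\nabla_xc=0\}}
\frac{{\det}^+\left(D^2u(x)+D^2_{xx}c\right)}{\sqrt{\det\left(D^2_{xy}c\,(D^2_{xy}c)^T\right)}}\,g(y)\,dH_{m-n}(y)=f(x).
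\eq
Here ${\det}^+$ is the determinant on positive semi-definite matrices and is zero elsewhere. This form of the equation is due to Cassini and Hamfeldt~\cite{CH}. They built a monotone scheme for it when $(n,m)=(1,2)$, and left open both the theory of weak solutions and the convergence of the scheme.

The appeal of~\eqref{eq:local} is that it is a PDE on the low-dimensional set. However, it need not have a solution. For $n=1$ there are criteria for the transport problem to reduce to a local equation, in which case it is called nested~\cite{CMP,MP,NP,AOP}. For $n\geq2$, the criteria and regularity results of~\cite{MP} assume that a $C^2$ or $C^{2,\alpha}$ potential is already given, and second-order smoothness is stated there as an open question. We know of no general existence theorem, comparison principle or convergence proof for~\eqref{eq:local}.

In this article we develop such a theory for all $n<m$. The starting point is the level set form of the operator in~\cite{CH},
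\[ G[u](x)=\int_Y{\det}^+\left(D^2u+D^2_{xx}c\right)\,\delta\left(\nabla u+\nabla_xc\right)g(y)\,dy. \]
This is the Kac-Rice formula~\cite{AT} for the density of \emph{local} minima of $u+c(\cdot,y)$ when $y$ is drawn from $g$. Optimal transport prescribes the density of the \emph{global} minimum. The number of local minima is not known in advance, so there is no mass balance, and the correct problem has an extra scalar unknown:
\bq\label{eq:eigen}
G[u]=f+\kappa,\qquad \kappa\in\R.
\eq

We prove three results about~\eqref{eq:eigen}. First, it is solvable for exactly one $\kappa$. The transport problem is nested if and only if $\kappa=0$, and in general $\osc(u-u_*)\leq C\kappa^{1/(n+1)}$ (Theorem~\ref{thm:main}). For log-concave $g$ this gives a test that does not involve $u_*$: nestedness fails precisely when some smooth function satisfies $G[\phi]>f$ on $\bar X$. Second, under curvature and log-concavity conditions the solution is unique and classical, whether or not the problem is nested (Theorem~\ref{thm:reg}). Third, monotone schemes compute solutions of~\eqref{eq:eigen} together with $\kappa$ (Theorem~\ref{thm:conv}). In the limit they therefore solve every nested problem and detect every problem that is not nested.

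\section{Weak Solutions of Monge-Amp\`ere Equations}\label{sec:background}

Convergence proofs for monotone schemes usually follow Barles and Souganidis~\cite{BS} and rest on a comparison principle. For transport between equal dimensions, Hamfeldt~\cite{Ham} and Bonnet and Mirebeau~\cite{BM} use mass balance in its place: every subsolution is already a solution. An additive unknown appears in some of these discretisations~\cite{BFO,BM}, but it tends to zero with the mesh size. Neither fact survives for~\eqref{eq:local}. We will instead treat~\eqref{eq:eigen} as an ergodic problem with state constraints, in the sense of Soner~\cite{Son} and Lasry and Lions~\cite{LL}.

We use the following known results. A function is semiconvex if it becomes convex after a multiple of $\abs{x}^2$ is added.

\begin{lemma}[Aleksandrov, Jensen~{\cite[Appendix]{CIL}}]\label{lem:jensen}
A semiconvex function $W$ is twice differentiable almost everywhere. If $W$ has an interior local maximum at $\hat x$ and $Z$ is a null set, there are points of twice differentiability $x_k\notin Z$ with $x_k\to\hat x$, $\nabla W(x_k)\to0$ and $D^2W(x_k)\leq o(1)I$.
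\end{lemma}

\begin{theorem}[Pr\'ekopa, Leindler~\cite{Pre}]\label{thm:PL}
If non-negative measurable functions on $\R^k$ satisfy $\varphi(\frac{a+b}2)^2\geq\varphi_+(a)\varphi_-(b)$ for all $a,b$, then $(\int\varphi)^2\geq\int\varphi_+\int\varphi_-$. Marginals of log-concave functions are log-concave.
\end{theorem}

\begin{theorem}[Variance inequality~{\cite[Theorem~2.1]{LM}}, after~\cite{DM}]\label{thm:var}
Let $g$ be a probability density on a convex body in $\R^m$ that lies between two positive multiples of a log-concave density. Let $\Sigma\subset\R^m$ be compact. For $\psi_0,\psi_1\in C(\Sigma)$, put $\psi_i^*(y)=\max_{\xi\in\Sigma}\{\xi\cdot y-\psi_i(\xi)\}$ and $\mu_i=\nabla\psi_i^*\#g$. Then
\[ \Var_g(\psi_1^*-\psi_0^*)\leq C(g,\Sigma)\int(\psi_1-\psi_0)\,d(\mu_0-\mu_1). \]
\end{theorem}

\begin{theorem}[Evans, Krylov, Caffarelli~{\cite[Theorems~6.6 and~8.1]{CC}}]\label{thm:EK}
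Let $H(x,M)$ be concave and uniformly elliptic in $M$, with $\abs{H(x,M)-H(x',M)}\leq C\abs{x-x'}$. Then continuous viscosity solutions of $H(x,D^2u)=0$ are locally $C^{2,\alpha}$ for some $\alpha>0$.
\end{theorem}

\section{PDE Formulation}\label{sec:pde}

The following assumptions are in force throughout.

\begin{hypothesis}[Data]\label{hyp}\
\begin{enumerate}
\item[(H1)] $X\subset\R^n$ and $Y\subset\R^m$ are bounded, open and convex, with $1\leq n<m$ and $0\in X$.
\item[(H2)] $\Phi\in C^4(\R^n;\R^m)$ is an injective immersion on $\bar X$, and $c(x,y)=-\Phi(x)\cdot y$.
\item[(H3)] The probability density $f\in C(\bar X)$ is positive on $\bar X$.
\item[(H4)] The probability density $g\in C(\bar Y)$ is positive on $Y$, and is either positive on $\bar Y$ or log-concave.
\end{enumerate}
\end{hypothesis}

For a function $u$ on $\bar X$ and $y\in\R^m$ we write
\[ u_y(x)=u(x)-\Phi(x)\cdot y. \]
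If $u$ is continuous, then $u_y$ has a unique global minimiser $T_u(y)$ at each point where the concave function $y\mapsto\min u_y$ is differentiable, hence for almost every $y$. The Kantorovich potential $u_*$ is a maximum of functions $\Phi\cdot y+\text{const}$ with $y\in\bar Y$, and satisfies $T_{u_*}\#g=f$. It is Lipschitz and semiconvex, and it is unique up to a constant~\cite[Proposition~7.18]{San}.

\begin{definition}[Nested]
The problem~\eqref{eq:ot} is \emph{nested} if, for almost every $y\in Y$, the function $(u_*)_y$ has only one local minimiser on $\bar X$.
\end{definition}

By Lemma~\ref{lem:count} below, this means that $u_*$ satisfies~\eqref{eq:local} almost everywhere, which is the weaker of the two locality conditions in~\cite{MP}, and that no mass of additional minima sits on a null set such as $\partial X$.

\subsection{The operator and its boundary condition}
Put
\[ P_x=D\Phi(x)^T,\qquad A_xy=D^2(\Phi\cdot y)(x),\qquad J(x)=\sqrt{\det(P_xP_x^T)}. \]
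Since $\bar X$ is convex, near $\bar X$ there is a $C^3$ field of matrices $Q_x$ whose columns form an orthonormal basis of the normal space $\ker P_x$. For each $x$ we use the linear coordinates
\[ \yy(x,p,z)=P_x^T(P_xP_x^T)^{-1}p+Q_xz,\qquad p\in\R^n,\ z\in\R^{m-n}, \]
in which $P_x\yy=p$ and $dy=dp\,dz/J(x)$. A \emph{jet} is a pair $j=(p,M)$ with $M$ a symmetric matrix, and $\jet u=(\nabla u,D^2u)$. The operator in~\eqref{eq:local} is $G[u](x)=G(x,\jet u(x))$, where
\bq\label{eq:G}
G(x,p,M)=\frac1{J(x)}\int_{\R^{m-n}}{\det}^+(M-A_xy)\,(g\mathbf 1_Y)(y)\,dz,\qquad y=\yy(x,p,z).
\eq
We define $\bar G$ in the same way, with $\bar Y$ in place of $Y$. By Fatou's lemma, $G$ is lower semicontinuous and $\bar G$ is upper semicontinuous. Both are non-decreasing in $M$. More precisely, the inequality $\det(W+S)\geq(1+\tr W^{-1}S)\det W$ gives, as in~\cite[Lemma~9]{MP},
\bq\label{eq:elliptic}
G(x,p,M+S)\geq\left(1+\frac{\tr S}{C+\abs{M}}\right)G(x,p,M),\qquad S\geq0.
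\eq
If $g$ is log-concave, then the integrand in~\eqref{eq:G} is log-concave in $(p,M,z)$, so $\log G(x,\cdot)$ is concave by Theorem~\ref{thm:PL}.

\begin{definition}[Solution]\label{def:sol}
Let $F\in C(\bar X)$, and let $\phi$ range over $C^2(\R^n)$.

A function $u\in C(\bar X)$ is a \emph{subsolution} of $G[u]=F$ if $\bar G[\phi](x)\geq F(x)$ whenever $u-\phi$ has a local maximum at $x\in X$.

A lower semicontinuous $v:\bar X\to(-\infty,\infty]$ with $v\not\equiv\infty$ is a \emph{supersolution} if $G[\phi](x)\leq F(x)$ whenever $v-\phi$ has a finite local minimum, relative to $\bar X$, at $x\in\bar X$.

A \emph{solution} is a function with both properties.
\end{definition}

The boundary condition is the requirement that the supersolution inequality hold on $\partial X$. By semicontinuity, it suffices to test with $\phi\in C^\infty$ at strict global extrema.

\subsection{Main results}
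The intensity of local minima of $u$ is the measure
\[ \Nm[u](E)=\int_Y\#\{x\in E\mid x\text{ is a local minimiser of }u_y\text{ on }\bar X\}\,g(y)\,dy. \]

\begin{theorem}[Solvability and nestedness]\label{thm:main}
There is exactly one $\kappa\in\R$ for which~\eqref{eq:eigen} has a solution. It is non-negative, and the following hold for every solution $u$.
\begin{enumerate}
\item[(a)] $\Nm[u]=(f+\kappa)\,dx$. Thus $u_y$ has on average $1+\kappa\abs{X}$ local minimisers.
\item[(b)] $\osc_{\bar X}(u-u_*)\leq C\kappa^{1/(n+1)}$, where $C$ depends only on $X,Y,\Phi,g$ and $\min f$.
\item[(c)] The problem~\eqref{eq:ot} is nested if and only if $\kappa=0$.
\item[(d)] If $g$ is log-concave, then $\displaystyle\kappa=\sup_{\phi\in C^\infty}\min_{\bar X}\,(G[\phi]-f)$.
\end{enumerate}
\end{theorem}

\begin{hypothesis}[Curvature]\label{hyp:curv}\
\begin{enumerate}
\item[(C1)] For each $x\in X$ there is a normal vector $\nu\in\ker P_x$ with $A_x\nu$ negative definite.
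\item[(C2)] $Y$ is uniformly convex: for some $a>0$ and all $y,y'\in Y$, it contains the open ball of radius $a\abs{y-y'}^2$ about $\frac12(y+y')$.
\item[(C3)] $g=e^{-V}$ with $V$ convex and Lipschitz on $\bar Y$, and $f\in C^{1,1}_{loc}(X)$.
\end{enumerate}
\end{hypothesis}

Condition (C1) holds for curves of non-vanishing curvature, for hypersurfaces with definite second fundamental form, and for every submanifold of a sphere. Conditions (C2) and (C3) allow uniform and Gaussian densities on a ball.

\begin{theorem}[Regularity and uniqueness]\label{thm:reg}
Under Hypothesis~\ref{hyp:curv}, the solution of~\eqref{eq:eigen} is unique up to an additive constant. It belongs to $C^2(X)$, and its second derivatives are locally H\"older continuous.
\end{theorem}

The existence statement in Theorem~\ref{thm:main} will come from a numerical scheme in Section~\ref{sec:cell}. The rest of that theorem is proved in this section.

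\subsection{Counting local minima}

\begin{lemma}[Subsolutions]\label{lem:sub}
Let $F>0$. A function $u\in C(\bar X)$ is a subsolution if and only if it is Lipschitz and semiconvex and $\bar G[u]\geq F$ almost everywhere. The Lipschitz and semiconvexity constants then depend only on $X$, $Y$ and $\Phi$.
\end{lemma}

\begin{proof}
If $\bar G(x,p,M)>0$, then $\abs{p}\leq C$ and $M\geq-CI$. A subsolution therefore satisfies $D^2u\geq-CI$ in the viscosity sense, so it is semiconvex~\cite{Obe}. At points of twice differentiability, upper semicontinuity gives $\bar G[u]\geq F$, and hence $\abs{\nabla u}\leq C$. For the converse, apply Lemma~\ref{lem:jensen} to $u-\phi$ and use the monotonicity and upper semicontinuity of $\bar G$.
\end{proof}

The next lemma identifies viscosity solutions with solutions of Aleksandrov type. For smooth $u$, the Jacobian in its proof is the one used in the ABP method on submanifolds~\cite{Bre,HX}. Here we must also account for kinks and boundary minima.

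\begin{lemma}[Counting formula]\label{lem:count}
Let $u$ be Lipschitz and semiconvex on $\bar X$. Then $G[u]=\bar G[u]$ almost everywhere, and
\[ \Nm[u]=G[u]\,dx+\Nm_s, \]
where $\Nm_s\geq0$ is concentrated on a null set. If $F\in C(\bar X)$ is positive, then $u$ is a solution of $G[u]=F$ if and only if $\Nm[u]=F\,dx$.
\end{lemma}

\begin{proof}
\emph{Step 1: the critical points.} Choose $\Lambda$ so that $u+\frac{\Lambda-1}2\abs{x}^2$ is convex. Let $U=u+\frac\Lambda2\abs{x}^2$ on $\bar X$ and $U=\infty$ elsewhere. Its Legendre transform $\psi$ has a Lipschitz gradient $\nabla\psi:\R^n\to\bar X$. If $x$ is a local minimiser of $u_y$, then $\xi=P_xy+\Lambda x\in\partial U(x)$. So for exactly one pair $(\xi,z)$ we have
\[ x=\nabla\psi(\xi),\qquad y=\Psi(\xi,z):=\yy\big(\nabla\psi(\xi),\,\xi-\Lambda\nabla\psi(\xi),\,z\big). \]
The map $\Psi:\R^m\to\R^m$ is locally Lipschitz. Suppose that $\Gamma=D^2\psi(\xi)$ exists, and put $S=\Lambda I+A_xy$. Differentiating $P_xy=\xi-\Lambda x$ gives $P_x\,dy=(I-S\Gamma)\,d\xi$, so
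\[ \abs{\det D\Psi}=\abs{\det(I-S\Gamma)}/J(x). \]
By the area formula, for almost every $y$, at every preimage of $y$ the matrix $\Gamma$ exists and $\det(I-S\Gamma)\neq0$. We consider only such $y$.

\emph{Step 2: a second derivative test.} We claim that a preimage corresponds to a local minimiser if and only if
\bq\label{eq:test}
I-\Gamma^{1/2}S\Gamma^{1/2}>0.
\eq
For $e\in\R^n$ let $x_s=\nabla\psi(\xi+se)=x+s\Gamma e+o(s)$. The identity $U(x_s)=(\xi+se)\cdot x_s-\psi(\xi+se)$ yields
\[ u_y(x_s)-u_y(x)=\tfrac12s^2(\Gamma-\Gamma S\Gamma)e\cdot e+o(s^2). \]
At a local minimiser, the matrix in~\eqref{eq:test} is thus non-negative on the range of $\Gamma$. It is the identity on $\ker\Gamma$, and its determinant is $\det(I-S\Gamma)\neq0$. This proves~\eqref{eq:test}.

Conversely, let $\Gamma_t=\Gamma+tI$ with $t>0$. Taking $\xi'=\xi+\Gamma_t^{-1}(x'-x)$ in $U(x')\geq\xi'\cdot x'-\psi(\xi')$ gives, for $x'$ near $x$,
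\bq\label{eq:below}
U(x')\geq U(x)+\xi\cdot(x'-x)+\tfrac12\Gamma_t^{-1}(x'-x)\cdot(x'-x).
\eq
If~\eqref{eq:test} holds, there is $a>0$ such that
\bq\label{eq:room}
\Gamma_t^{-1}-S'\geq a\Gamma_t^{-1}\quad\text{for all small $t$ and all $S'$ near $S$.}
\eq
Together, \eqref{eq:below} and~\eqref{eq:room} show that $x$ is a local minimiser.

\emph{Step 3: the decomposition.} The map $\nabla\psi$ is a bijection from $\{\det\Gamma>0\}$ onto the set of points of $X$ where $u$ is twice differentiable, and there $\Gamma^{-1}=D^2u+\Lambda I$. On this set,~\eqref{eq:test} says that $D^2u-A_xy>0$, and
\[ \det(I-S\Gamma)=\det(D^2u-A_xy)\det\Gamma. \]
We apply the area formula to $\Psi$ and then to $\nabla\psi$. It shows that the preimages with $\det\Gamma>0$ contribute $\int_EG[u]\,dx$ to $\Nm[u](E)$. Since $\partial Y$ is null, this contribution also equals $\int_E\bar G[u]\,dx$. The preimages with $\det\Gamma=0$ lie over a null subset of $\bar X$ and define $\Nm_s$.

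\emph{Step 4: solutions have intensity $F$.} Let $u$ be a solution. Then $G[u]\leq F\leq\bar G[u]$ almost everywhere, so it remains to show that $\Nm_s=0$. Suppose that~\eqref{eq:test} holds with $y\in Y$ and $\det\Gamma=0$. By~\eqref{eq:below} and the supersolution property,
\[ G(x,\xi-\Lambda x,\Gamma_t^{-1}-\Lambda I)\leq F(x). \]
By~\eqref{eq:room} and the positivity of $g$ near $y$, the left side is at least a fixed multiple of $1/\det\Gamma_t$. This is impossible as $t\to0$.

\emph{Step 5: the converse.} Let $\Nm[u]=F\,dx$. Then $G[u]=F$ almost everywhere, so $u$ is a subsolution. Suppose that $u-\phi$ has a strict minimum, equal to zero, at $x_0\in\bar X$, and that $G[\phi](x_0)>F(x_0)$. Define $G'$ by~\eqref{eq:G} with $Y$ replaced by
\[ Y'=\{y\in Y\mid D^2\phi_y(x_0)>\sigma I\}. \]
For small $\sigma>0$ and a small closed ball $B$ about $x_0$, we have $G'[\phi]>F$ on $B\cap\bar X$, and $\phi_y$ is uniformly convex on $B$ for all $y\in Y'$. For small $t>0$, the set $E=\{x\in B\cap\bar X\mid u<\phi+t\}$ has positive measure and does not meet $\partial B$.

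By the area formula, the set of $y\in Y'$ for which $\phi_y$ has a critical point $x\in E$ has $g$-mass $\int_EG'[\phi]$. For such $y$, on $(B\cap\bar X)\setminus E$ we have
\[ u_y\geq\phi_y+t\geq\phi_y(x)+t>u_y(x). \]
So $u_y$ has a local minimiser in $E$. Hence $\Nm[u](E)>\int_EF$, a contradiction.
\end{proof}

Global minimisers are local ones, so $\Nm[u_*]\geq f\,dx$. It follows that \emph{$u_*$ is always a subsolution of $G[u]=f$}.

\subsection{Comparison}
The operator $G$ is degenerate and may be discontinuous. We compensate by taking convex combinations with a strictly admissible function, as is customary for Monge-Amp\`ere equations~\cite{IL}.

Call a jet $(p^0,M^0)$ \emph{$\sigma$-interior} at $x$ if there is a point $y^0$ with
\[ P_xy^0=p^0,\qquad B_\sigma(y^0)\subset Y,\qquad M^0-A_xy^0\geq\sigma I. \]
Fix $y_1\in Y$ and a small $\delta>0$, and let
\[ w=\Phi\cdot y_1+\tfrac\delta2\abs{\Phi}^2. \]
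Taking $y^0=y_1+\delta\Phi(x)$ gives $D^2w-A_xy^0=\delta P_xP_x^T$. So for some $\sigma>0$, the jet $\jet w(x)$ is $\sigma$-interior at every $x\in\bar X$.

\begin{lemma}[Contraction of fibres]\label{lem:dilate}
For each $\sigma>0$ there are $a>0$ and a function $\omega$ with $\omega(0+)=0$ such that the following holds. Let $x,x'\in\bar X$ and $0<\theta<a$, and let $j^0$ be $\sigma$-interior at $x$. If the jets $j,j'$ satisfy
\[ \abs{x'-x}+\abs{j'-(1-\theta)j-\theta j^0}\leq a\theta, \]
then $G(x',j')\geq(1-\omega(\theta))\bar G(x,j)$. If $g$ is log-concave, we may take $\omega(\theta)=C\theta$.
\end{lemma}

\begin{proof}
Write $y^0=\yy(x,p^0,z^0)$. Suppose that $y=\yy(x,p,z)\in\bar Y$ and $M-A_xy>0$. Put $z'=(1-\theta)z+\theta z^0$ and $y'=\yy(x',p',z')$. Then $y'=(1-\theta)y+\theta\tilde y$ with $\abs{\tilde y-y^0}\leq Ca$, and
\[ M'-A_{x'}y'\geq(1-\theta)(M-A_xy)+\theta(\sigma-Ca)I. \]
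Choose $a$ with $Ca\leq\sigma/2$. Then $y'\in Y$, and the determinant at $y'$ is at least $(1-\theta)^n$ times the one at $y$.

If $g$ is positive on $\bar Y$, uniform continuity gives $g(y')\geq(1-o(1))g(y)$ as $\theta\to0$. If $g$ is log-concave, then $g(y')\geq g(y)^{1-\theta}g(\tilde y)^\theta\geq(1-C\theta)g(y)$, because $\dist(\tilde y,\partial Y)\geq\sigma/2$. We finish by integrating, using $dz'=(1-\theta)^{m-n}dz$ and the Lipschitz continuity of $J$.
\end{proof}

\begin{lemma}[Touching]\label{lem:touch}
Let $v$ be a supersolution of $G[v]=F$, and let $U$ be semiconvex on a neighbourhood in $\R^n$ of $x_0\in\bar X$. Suppose that $U-v$ has a finite local maximum at $x_0$ relative to $\bar X$. For any null set $Z$, there are points $x_k\notin Z$ and $x_k'\in\bar X$ tending to $x_0$, and jets $e_k\to0$, such that
\[ G(x_k',\jet U(x_k)+e_k)\leq F(x_k'). \]
\end{lemma}

\begin{proof}
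Fix a small closed ball $B$ about $x_0$, and let
\[ v_k(x)=\min_{x'\in B\cap\bar X}\{v(x')+k\abs{x-x'}^2\}. \]
The function $U-\abs{x-x_0}^4-v_k$ is semiconvex. As $k\to\infty$, its maximisers over $B$ tend to $x_0$, and so do the corresponding minimisers $x'$. Lemma~\ref{lem:jensen} gives nearby points $x_k\notin Z$, with minimisers $x_k'\to x_0$, where $U$ and $v_k$ are twice differentiable and
\[ \nabla v_k=\nabla U+o(1),\qquad D^2v_k\geq D^2U-o(1)I. \]
For small $e$ with $x_k'+e\in\bar X$, we have $v(x_k'+e)-v(x_k')\geq v_k(x_k+e)-v_k(x_k)$. So a quadratic with jet $(\nabla v_k(x_k),D^2v_k(x_k)-I/k)$ touches $v$ from below at $x_k'$. The supersolution inequality and monotonicity in $M$ complete the proof.
\end{proof}

Given a Lipschitz semiconvex function $u$ and $0<\epsilon\leq\theta^2$, we define
\bq\label{eq:U}
U(x)=(1-\theta)(1+\epsilon)^2u(\hat x)+\theta w(x),\qquad \hat x=\frac{x}{1+\epsilon},
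\eq
on the neighbourhood $(1+\epsilon)X$ of $\bar X$. The scaling leaves the Hessian of $u$ unchanged, so almost everywhere
\bq\label{eq:jU}
\jet U(x)=(1-\theta)\,\jet u(\hat x)+\theta\,\jet w(\hat x)+\bO(\theta^2).
\eq
The error depends on $u$ only through its Lipschitz constant.

\begin{lemma}[Comparison]\label{lem:comp}
Let $v$ be a supersolution of $G[v]=F$, and let $x_0$ maximise $U-v$ over $\bar X$. Suppose that $\bar G[u]\geq F_1$ almost everywhere near $\hat x_0$, with $F_1$ continuous. If $\theta$ is small in terms of the data and the Lipschitz constant of $u$, then
\[ (1-\omega(\theta))F_1(\hat x_0)\leq F(x_0). \]
In particular, if $G[u]=F_1>0$ has a subsolution and $G[v]=F$ has a supersolution, then $F_1\leq F$ at some point of $\bar X$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:touch}. By~\eqref{eq:jU} and Lemma~\ref{lem:dilate} with base point $\hat x_k$, for large $k$ we have
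\[ F(x_k')\geq G(x_k',\jet U(x_k)+e_k)\geq(1-\omega(\theta))F_1(\hat x_k). \]
Let $k\to\infty$. For the last statement, let $\theta\to0$.
\end{proof}

\subsection{Relation to optimal transport}

\begin{proof}[Proof of Theorem~\ref{thm:main}, apart from existence]
Let $u$ solve~\eqref{eq:eigen}. Comparison with the subsolution $u_*$ gives $\kappa\geq0$. If $(u',\kappa')$ is another solution, Lemma~\ref{lem:comp} gives both $\kappa\leq\kappa'$ and $\kappa'\leq\kappa$. Part (a) follows from Lemmas~\ref{lem:sub} and~\ref{lem:count}.

(b) Let $\zeta=u-u_*$, $s=\osc\zeta$ and $\mu=T_u\#g$. By (a), $\mu\leq(f+\kappa)\,dx$. Both $\mu$ and $f\,dx$ are probability measures, so they differ by at most $\kappa\abs{X}$ on any set. The function $D(y)=\min u_y-\min(u_*)_y$ satisfies
\[ \zeta(T_u(y))\leq D(y)\leq\zeta(T_{u_*}(y)). \]
Theorem~\ref{thm:var} with $\Sigma=\Phi(\bar X)$ gives $\Var_g(D)\leq Cs\kappa$.

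Since $\zeta$ is Lipschitz and $X$ is convex, each of the sets $\{\zeta\leq\min\zeta+s/3\}$ and $\{\zeta\geq\max\zeta-s/3\}$ has $f$-mass at least $as^n$, with $a>0$ depending only on the data. If $as^n\leq2\kappa\abs{X}$, then $s^{n+1}\leq C\kappa$ because $s\leq C$. Otherwise, each of the sets $\{D\leq\min\zeta+s/3\}$ and $\{D\geq\max\zeta-s/3\}$ has $g$-mass at least $as^n/2$. Then $s^{n+2}\leq C\Var_g(D)$, and again $s^{n+1}\leq C\kappa$.

(c) If $\kappa=0$, then $u-u_*$ is constant by (b), and the mean number of local minimisers is one by (a). There is always at least one, so the problem is nested. Conversely, nestedness gives $\Nm[u_*]=f\,dx$. By Lemma~\ref{lem:count}, $u_*$ then solves~\eqref{eq:eigen} with constant zero.

(d) For any smooth $\phi$ we have $G[\phi]\leq f+\kappa$ at a minimiser of $u-\phi$. For the reverse inequality, fix $\eta>0$ and form $U$ from $u$ by~\eqref{eq:U}. If first $\theta$ and then $r$ are small, Lemma~\ref{lem:dilate} gives
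\[ G(x,\jet U(x'))\geq f(x)+\kappa-\eta \]
for all $x\in\bar X$ and almost all $x'\in B_r(x)$. Let $\phi$ be a mollification of $U$ at scale $r$. The superlevel sets of $G(x,\cdot)$ are convex, and the singular part of the distributional Hessian of $U$ is non-negative. Therefore $G[\phi]\geq f+\kappa-\eta$ on $\bar X$.
\end{proof}

\section{Regularity and Uniqueness}\label{sec:reg}

In this section we assume Hypothesis~\ref{hyp:curv}, and $u$ is a solution of $G[u]=F$ with $F=f+\kappa$. Since $Y$ is strictly convex, each fibre $\{P_xy=p\}$ meets $\partial Y$ in an $H_{m-n}$-null set. So $G=\bar G$, and this function is continuous.

We will bound second differences by the maximum principle, in the spirit of Caffarelli's contraction theorem~\cite{Caf}. The difficulty is that $G$ is not translation invariant. Averaging two translates by $\pm h$ produces errors of order $\abs{h}$ along the fibre, while only errors of order $\abs{h}^2$ are acceptable. We remove them by a nonlinear shift in the direction given by (C1). The resulting inequality plays the role of the strong Ma-Trudinger-Wang condition~\cite{MTW}.

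\subsection{A three-point inequality}
Fix $x_0\in X$. After a constant rotation of the frame, the last column $\nu_x$ of $Q_x$ satisfies $-A_x\nu_x\geq\beta I$ on a ball $B=B_{2r}(x_0)\Subset X$, for some $\beta>0$. A bar over a variable will denote the average of its values with subscripts $+$ and $-$.

\begin{lemma}[Strict concavity]\label{lem:three}
There is $\gamma>0$ with the following property. Let $x\pm h,\,x'\in B$, and let $j_\pm=(p_\pm,M_\pm)$ satisfy $G_\pm:=G(x\pm h,j_\pm)>0$ and $d:=\abs{p_+-p_-}>0$. If
\[ \abs{h}^2+\abs{x'-x}+\abs{j'-\bar j}\leq\gamma d^2, \]
then $G(x',j')\geq(1+\gamma d^2)\sqrt{G_+G_-}$.
\end{lemma}

\begin{proof}
Let $\varphi_\pm(z)$ and $\varphi(z)$ be the integrands in~\eqref{eq:G} for $(x\pm h,j_\pm)$ and $(x',j')$. Write $z=(\eta,t)\in\R^{m-n-1}\times\R$. Take $z_\pm$ with $\varphi_\pm(z_\pm)>0$, and set
\[ y_\pm=\yy(x\pm h,p_\pm,z_\pm),\quad W_\pm=M_\pm-A_{x\pm h}y_\pm,\quad R^2=d^2+\abs{z_+-z_-}^2. \]
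Then $y_\pm\in Y$ and $W_\pm>0$. In particular $p_\pm$, $z_\pm$ and $R$ are bounded in terms of the data.

The maps $\yy$ and $A_x\yy$ are linear in $(p,z)$ and $C^2$ in $x$. By Taylor's formula and $\abs{h}\leq\sqrt\gamma R$, the point $\hat y=\yy(x',p',\bar z)$ satisfies
\bq\label{eq:err}
\abs{\hat y-\bar y}+\abs{M'-A_{x'}\hat y-\bar W}\leq C(\abs{h}R+\gamma d^2)\leq C\sqrt\gamma R^2.
\eq
For small $\gamma$ we also have $\abs{y_+-y_-}\geq R/C$. By (C2), $Y$ contains the ball of radius $a_1R^2$ about $\bar y$, for a fixed $a_1>0$.

Let $\ell$ be the Lipschitz constant of $V$. We define the shift
\[ \tau=\sigma R^2e^{K\bar t},\qquad K=8\ell+4. \]
Choose $\sigma>0$ so small that $2\tau<a_1R^2$, $K\tau\leq1$ and $16\sigma e^{K\bar t}\leq K$ for all the $z_\pm$ under consideration. Then $\tau\geq bR^2$ for a fixed $b>0$. Now take $\gamma$ so small that the right side of~\eqref{eq:err} is at most $\min\{1,\beta\}\tau$.

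The point $y'=\hat y+\tau\nu_{x'}$ is within $2\tau$ of $\bar y$, so it lies in $Y$. It also satisfies $M'-A_{x'}y'\geq\bar W$. Since $g$ and the determinant are log-concave,
\bq\label{eq:point}
\varphi(\bar\eta,\bar t+\tau)\geq e^{-2\ell\tau}\sqrt{\varphi_+(z_+)\varphi_-(z_-)}.
\eq

We next integrate in $t$. The Jacobian of the shift will more than repay the loss in~\eqref{eq:point}. Fix $\eta_\pm$ such that $I_\pm=\int\varphi_\pm(\eta_\pm,t)\,dt>0$. Each function $\varphi_\pm(\eta_\pm,\cdot)$ is positive and continuous on an open interval and vanishes elsewhere. So there are increasing $C^1$ maps $t_\pm(s)$, $0<s<1$, with $\varphi_\pm(\eta_\pm,t_\pm)\,\dot t_\pm=I_\pm$. The partial derivatives of $t'=\bar t+\tau$ are
\[ \alpha_\pm=\frac{\partial t'}{\partial t_\pm}=\frac{1+K\tau}2\pm2\sigma(t_+-t_-)e^{K\bar t}. \]
Their sum is positive, and
\[ 4\alpha_+\alpha_-\geq(1+K\tau)^2-16\sigma e^{K\bar t}\tau\geq1+K\tau\geq e^{K\tau/2}. \]
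So both are positive, and $\dot t'=\alpha_+\dot t_++\alpha_-\dot t_-\geq e^{K\tau/4}\sqrt{\dot t_+\dot t_-}$. Since $K/4-2\ell=1$, inequality~\eqref{eq:point} gives
\[ \int\varphi(\bar\eta,t)\,dt\geq\int_0^1\varphi(\bar\eta,t')\,\dot t'\,ds\geq e^{bd^2}\sqrt{I_+I_-}. \]

If $m>n+1$, we apply Theorem~\ref{thm:PL} in the variable $\eta$. In all cases $\int\varphi\geq e^{bd^2}(\int\varphi_+\int\varphi_-)^{1/2}$. Finally, $J(x')\leq(1+C\gamma d^2)\sqrt{J(x+h)J(x-h)}$. The result follows once $(C+1)\gamma\leq b$.
\end{proof}

\subsection{Interior estimates}

\begin{lemma}[Bounded second derivatives]\label{lem:C11}
The solution $u$ belongs to $C^{1,1}_{loc}(X)$.
\end{lemma}

\begin{proof}
On $B_r(x_0)$ let $\rho(x)=(r^2-\abs{x-x_0}^2)^{-2}$, so that $\rho\geq r^{-4}$ and $\abs{\jet\rho}\leq C\rho^2$. For $0<\abs{h}<r$ and a large constant $L$, put
\[ U(x)=\tfrac12\big(u(x+h)+u(x-h)\big)-L\abs{h}^2\rho(x). \]
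Since $u$ is semiconvex, it suffices to prove that $U\leq u$ for some $L$ independent of $h$. Suppose instead that $U-u$ has a positive maximum at $x_1\in B_r(x_0)$.

Let $d(x)=\abs{\nabla u(x+h)-\nabla u(x-h)}$. For almost every $x$ near $x_1$, semiconvexity gives
\[ L\abs{h}^2\rho(x)\leq\tfrac12\big(u(x+h)+u(x-h)\big)-u(x)\leq\tfrac12d(x)\abs{h}+C\abs{h}^2. \]
For large $L$ this implies $d\geq L\rho\abs{h}$, and therefore
\[ \abs{h}^2+L\abs{h}^2\abs{\jet\rho}\leq Cd^2/L\leq\gamma d^2/2. \]
So Lemma~\ref{lem:three} applies, with $j_\pm=\jet u(x_k\pm h)$, to the points and jets supplied by Lemma~\ref{lem:touch} once $k$ is large. Using $G[u]=F$ almost everywhere and letting $k\to\infty$, we find
\[ F(x_1)\geq\big(1+\gamma L^2r^{-8}\abs{h}^2\big)\sqrt{F(x_1+h)F(x_1-h)}. \]
Since $\log F\in C^{1,1}(B)$, the left side is at most $1+C\abs{h}^2$ times the same square root. This is a contradiction for large $L$.
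\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\emph{Step 1: classical regularity.} Each point of the open set $\{G>0\}$ has a neighbourhood in which all jets are $\sigma$-interior for one $\sigma>0$. Lemma~\ref{lem:dilate} with $j^0=j$ then shows that $\log G$ is locally Lipschitz on this set.

Let $E$ be the set of points in a ball $B\Subset X$ where $u$ is twice differentiable. By Lemma~\ref{lem:C11}, the closure of $\{(x,\jet u(x))\mid x\in E\}$ is compact, and $G=F>0$ on it. For $x'\in E$, let $a(x')$ be a supergradient of the concave function $M\mapsto\log G(x',\nabla u(x'),M)$ at $D^2u(x')$. These matrices are bounded, and they are uniformly positive by~\eqref{eq:elliptic}. For nearby $x,x'\in E$,
\[ \tr\big[a(x')(D^2u(x)-D^2u(x'))\big]\geq\log\frac{G(x',\nabla u(x'),D^2u(x))}{F(x')}\geq-C\abs{x-x'}. \]
After enlarging $C$, the inequality between the outer terms holds for all $x,x'\in E$. Hence $H(x,D^2u(x))=0$ on $E$, where
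\[ H(x,M)=\inf_{x'\in E}\Big\{\tr\big[a(x')(M-D^2u(x'))\big]+C\abs{x-x'}\Big\}. \]
Both $u$ and $-u$ are semiconvex in $B$, so by Lemma~\ref{lem:jensen} this equation holds in the viscosity sense. Theorem~\ref{thm:EK} gives $u\in C^{2,\alpha}_{loc}(B)$.

\emph{Step 2: interior contact.} Let $v$ be another solution, and let $(b(x),a(x))$ be a supergradient of $\log G(x,\cdot)$ at $\jet v(x)$. Concavity gives
\[ \tr\big[aD^2(u-v)\big]+b\cdot\nabla(u-v)\geq\log G[u]-\log G[v]=0\quad\text{in }X. \]
The coefficients are locally bounded and locally uniformly elliptic. If $u-v$ attains its maximum in $X$, it is constant by Hopf's strong maximum principle.

\emph{Step 3: boundary contact.} Suppose that the maximum is attained only on $\partial X$. Write $\omega(\theta)=C_0\theta$ for the function in Lemma~\ref{lem:comp}, and fix $L>C_0$.

Let $\chi$ be the mollification of $\epsilon_0\dist(\cdot,X)$ at scale $s$. It is convex, and $\abs{\nabla\chi}\leq\epsilon_0$. We fix $\epsilon_0$ so small that $G(x,\nabla w+\nabla\chi,D^2w)$ has a positive lower bound on $\bar X$ that is independent of $s$. The distributional Laplacian of $\dist(\cdot,X)$ dominates the surface measure of $\partial X$, so $\Delta\chi\geq\epsilon_0/(Cs)$ on $\partial X$. By~\eqref{eq:elliptic}, for small $s$ we have $G[w+\chi]>e^LF$ in a neighbourhood $O$ of $\partial X$ in $\bar X$.

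By concavity, $u^\theta=(1-\theta)u+\theta(w+\chi)$ satisfies $G[u^\theta]\geq e^{L\theta}F$ in $O\cap X$. Form $U$ from $u^\theta$ by~\eqref{eq:U}, with the same $\theta$. Then $U\to u$ uniformly as $\theta\to0$, so the maximisers of $U-v$ approach $\partial X$. For small $\theta$ we apply Lemma~\ref{lem:comp} and let $\epsilon\to0$, obtaining $(1-C_0\theta)e^{L\theta}\leq1$. This contradicts $L>C_0$.
\end{proof}

\section{Numerical Method}\label{sec:method}

\subsection{Convergence}
Let $X_h\subset\bar X$ be finite sets that converge to $\bar X$ in the Hausdorff distance as $h\to0$. As in~\cite{CH}, we make the discrete problem proper with a small zeroth-order term:
\bq\label{eq:scheme}
G^h[u^h]=f+\epsilon_hu^h\quad\text{on }X_h,\qquad 0<\epsilon_h\to0.
\eq

\begin{definition}[Admissible scheme]\label{def:scheme}
A family of continuous maps $G^h:\R^{X_h}\to\R^{X_h}$ is \emph{admissible} if it has the following properties.
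\begin{enumerate}
\item[(S1)] Monotonicity: if $u-v$ attains its maximum at $x$, then $G^h[u](x)\leq G^h[v](x)$.
\item[(S2)] Consistency: let $\phi\in C^\infty$ and $X_h\ni x_h\to x$. If $x\in X$, then $\limsup G^h[\phi](x_h)\leq\bar G[\phi](x)$. If $x\in\bar X$ and $G[\phi](x)>0$, then $\liminf G^h[\phi](x_h)\geq G[\phi](x)$.
\item[(S3)] Bounded slopes: there are graphs on the sets $X_h$ and a constant $L$ such that any nodes $x,x'$ are joined by a path of length at most $L\abs{x-x'}$, and $G^h[u](x)>0$ implies $u(x')\geq u(x)-L\abs{x-x'}$ for all neighbours $x'$ of $x$.
\end{enumerate}
\end{definition}

\begin{theorem}[Convergence]\label{thm:conv}
For an admissible scheme,~\eqref{eq:scheme} has a unique solution $u^h$. As $h\to0$, we have $\epsilon_hu^h\to\kappa$ uniformly. The functions $u^h-\min u^h$ are uniformly Lipschitz for small $h$, and each of their limits solves~\eqref{eq:eigen}. Consequently:
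\begin{enumerate}
\item[(a)] $\limsup_{h\to0}\osc_{X_h}(u^h-u_*)\leq C\kappa^{1/(n+1)}$. In particular, if the problem is nested, then $u^h-\min u^h$ converges uniformly to $u_*-\min u_*$.
\item[(b)] Under Hypothesis~\ref{hyp:curv}, $u^h-\min u^h$ converges uniformly to the solution of~\eqref{eq:eigen} with minimum zero.
\end{enumerate}
\end{theorem}

\begin{proof}
By (S1), $G^h$ is unchanged when a constant is added to its argument, and discrete subsolutions ($G^h[u]\geq f+\epsilon_hu$) lie below discrete supersolutions. This gives uniqueness. Large negative constants are subsolutions and large positive constants are supersolutions. The supremum of all subsolutions is a subsolution by (S1) and continuity. It is a solution, since otherwise it could be raised at one node.

We claim that $\liminf\epsilon_h\min u^h\geq0$. Suppose that $\epsilon_h\min u^h\leq-\eta<0$ along a sequence, and along it define
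\[ v(x)=\liminf_{h\to0,\ X_h\ni x'\to x}\big(u^h(x')-\min u^h\big)\in[0,\infty]. \]
This function is lower semicontinuous and vanishes somewhere. Let $v-\phi$ have a strict global minimum at $x$, with $G[\phi](x)>0$. Along a subsequence, $u^h-\phi$ has minimisers $x_h\to x$, and $u^h(x_h)-\min u^h$ is bounded. By (S1),
\[ G^h[\phi](x_h)\leq G^h[u^h](x_h)\leq f(x)-\eta+o(1). \]
By (S2), $v$ is a supersolution with right side $(f-\eta)^+<f$. Since $u_*$ is a subsolution with right side $f$, this contradicts Lemma~\ref{lem:comp}.

For small $h$ it follows that $G^h[u^h]>0$ at every node. By (S3), $u^h$ is $L^2$-Lipschitz. If $\phi=K\abs{x}^2$ with $K$ large, the maximisers of $u^h-\phi$ therefore stay in a compact subset of $X$. At those points, (S1) and (S2) bound $\epsilon_hu^h$ from above.

So every sequence $h\to0$ has a subsequence along which $\epsilon_hu^h$ tends uniformly to a constant $\kappa'\geq0$ and $u^h-\min u^h$ tends uniformly to a Lipschitz function $u$. Applying (S1) and (S2) at the discrete maximisers and minimisers of $u^h-\phi$, as above, shows that $u$ solves $G[u]=f+\kappa'$. We proved in Section~\ref{sec:pde} that at most one constant has this property. Statements (a) and (b) follow from Theorems~\ref{thm:main} and~\ref{thm:reg}.
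\end{proof}

This proof does not assume that~\eqref{eq:eigen} is solvable. To complete Theorem~\ref{thm:main}, it is enough to exhibit one admissible scheme.

\subsection{A scheme in every dimension}\label{sec:cell}
Let $X_h=h\Z^n\cap\bar X$. Call two nodes neighbours if their distance is at most $r_h$, where $r_h\to0$ and $r_h/h\to\infty$. We discretise the density of local minima directly:
\bq\label{eq:cell}
G^h[u](x)=h^{-n}\int_Y\mathbf 1\{u_y(x)\leq u_y(x')\text{ for all neighbours $x'$ of $x$}\}\,g(y)\,dy.
\eq
The same formula is used at boundary nodes. In equal dimensions, this type of discretisation goes back to Oliker and Prussner~\cite{OP}, and its restriction to a stencil to Mirebeau~\cite{Mir}.

\begin{lemma}[Admissibility]
The scheme~\eqref{eq:cell} is admissible.
\end{lemma}

\begin{proof}
Since $\Phi$ is injective, ties occur only for $y$ in finitely many hyperplanes, so $G^h$ is continuous. Property (S1) is immediate. If $G^h[u](x)>0$, there is $y\in Y$ with $u(x')-u(x)\geq(\Phi(x')-\Phi(x))\cdot y$ for all neighbours $x'$. Every point of $\bar X$ is within $Ch$ of a node, so a segment longer than $r_h$ can be followed in steps comparable to $r_h$. This proves (S3).

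For (S2), substitute $y=\yy(x_h,\nabla\phi(x_h)+hq,z)$, so that $dy=h^n\,dq\,dz/J(x_h)$. For fixed $(q,z)$, the constraint from the neighbour $x_h+he$ reads
\[ 2q\cdot e\leq We\cdot e+o(1)\abs{e}^2,\qquad W=D^2\phi(x)-A_x\yy(x,\nabla\phi(x),z), \]
where $o(1)$ is uniform in $e$. Consider the set
\[ \Vor(W)=\{q\mid 2q\cdot e\leq We\cdot e\text{ for all }e\in\Z^n\}. \]
If $W>0$, it is the image under $W$ of the Voronoi cell of $\Z^n$ in the metric $W$, so it has volume $\det W$. It is null if $W\geq0$ is singular, since it lies in $\Vor(W+tI)$ for all $t>0$. It is empty for all other $W$. Thus $\abs{\Vor(W)}={\det}^+W$.

If $x\in X$, then every $e\in\Z^n$ eventually occurs, and the nearest neighbours confine $q$ to a bounded set. The reverse Fatou lemma gives the upper bound in (S2). For any $x\in\bar X$, if $W>0$ and $q\in(1-t)\Vor(W)$ with $0<t<1$, then all the constraints hold for small $h$. Fatou's lemma gives the lower bound.
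\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{The level set scheme}\label{sec:CH}
We now turn to the scheme of~\cite{CH}. Let $(n,m)=(1,2)$, and let $x_0<\dots<x_N$ be a uniform grid on $\bar X$ with spacing $h$ and one-sided differences $D^\pm$. The set $Y$ is sampled on a square lattice $\mathcal L$ with spacing $k$, where $k\to0$ and $h/k\to0$. Put $\epsilon_h=k^2+h/k$. At interior nodes,
\bq\label{eq:CH}
\begin{split}
G^h[u](x_i)=k^2\sum_{y\in\mathcal L\cap Y}&\big(D^+D^-u_i-\Phi''(x_i)\cdot y\big)^+g(y)\\
&\times\delta_\lambda\big(\max\{D^-u_i-\Phi'(x_i)\cdot y,\ \Phi'(x_i)\cdot y-D^+u_i,\ 0\}\big),
\end{split}
\eq
where $\delta_\lambda(s)=\lambda^{-1}(1-\abs{s}/\lambda)^+$. We take the width to be that of Engquist, Tornberg and Tsai~\cite{ETT},
\[ \lambda=k\big(\abs{\Phi_1'(x_i)}+\abs{\Phi_2'(x_i)}\big). \]
In~\cite{CH} the width is also bounded below by $k$, which has no effect when $\abs{\Phi'}\geq1$. The Neumann conditions of~\cite{CH}, multiplied by $\epsilon_h/h$, take the form~\eqref{eq:scheme} with
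\bq\label{eq:CHbc}
\begin{split}
G^h[u](x_0)&=f(x_0)+\frac{\epsilon_h}h\Big(D^+u_0-\min_{y\in\bar Y}\Phi'(x_0)\cdot y\Big),\\
G^h[u](x_N)&=f(x_N)+\frac{\epsilon_h}h\Big(\max_{y\in\bar Y}\Phi'(x_N)\cdot y-D^-u_N\Big).
\end{split}
\eq

\begin{lemma}[Admissibility of the level set scheme]
The scheme~\eqref{eq:CH}--\eqref{eq:CHbc} is admissible.
\end{lemma}

\begin{proof}
Continuity and (S1) hold by construction. If $G^h[u](x_i)>0$, then $D^-u_i\leq C$ and $D^+u_i\geq-C$ wherever these are defined. At the endpoints this uses $\epsilon_h/h\to\infty$. So (S3) holds for the path graph.

If $G[\phi](x)>0$ at an endpoint $x$, then $\phi'(x)$ lies strictly between the extreme values of $\Phi'(x)\cdot y$ on $\bar Y$. Hence $G^h[\phi](x)\to\infty$, and it remains to check (S2) along interior nodes.

For smooth $\phi$, the argument of $\delta_\lambda$ is $\abs{\phi'-\Phi'\cdot y}+\bO(h)$. Only $\bO(1/k)$ terms are non-zero, so dropping the $\bO(h)$ changes the sum by $\bO(h/k)$. Split $\mathcal L$ into diagonals with step $k(\pm1,\pm1)$, the signs being those of $\Phi_1'$ and $\Phi_2'$. Along a diagonal, $\Phi'\cdot y$ increases in steps of exactly $\lambda$. The weights $k^2\delta_\lambda$ on it therefore sum to $k^2/\lambda$, and they are carried within $\bO(k)$ of the line $\{\Phi'\cdot y=\phi'\}$. The diagonals cross this line at intervals of length $k^2\abs{\Phi'}/\lambda$. Since $J=\abs{\Phi'}$, we have a Riemann sum for~\eqref{eq:G} whose sample points are displaced by $\bO(k)$. Fatou's lemma and its reverse give the two bounds in (S2).
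\end{proof}

\section{An Explicit Example}\label{sec:example}

We transport the uniform density on the unit disc to the uniform density on a circular arc:
\[ X=(-L,L),\qquad\Phi(x)=(\cos x,\sin x),\qquad f=\frac1{2L},\qquad g=\frac1\pi, \]
where $0<L<\pi$. Hypotheses~\ref{hyp} and~\ref{hyp:curv} both hold. For $\abs{p}<1$ and $s=\sqrt{1-p^2}$,
\[ G(x,p,M)=\frac1\pi\int_{-s}^s(M+z)^+\,dz, \]
while $G=0$ for $\abs{p}\geq1$. For a constant $F>1/(2\pi)$, the equation $G=F$ is equivalent to $M=H_F(p)$, where
\[ H_F(p)=\begin{cases}\pi F/(2s),&2s^2\leq\pi F,\\ \sqrt{2\pi F}-s,&2s^2>\pi F.\end{cases} \]
In the second case $0<H_F<\pi F/(2s)$. The length $\ell(F)=\int_{-1}^1dp/H_F(p)$ decreases continuously from $\infty$ to $0$. It equals $1/F$ when $F\geq2/\pi$, and exceeds $1/F$ otherwise.

Choose $F$ with $\ell(F)=2L$, and solve $u''=H_F(u')$ with $u'(\pm L)=\pm1$. A test function touching $u$ from below at an endpoint has slope at least one in absolute value. So $u$ is a solution in the sense of Definition~\ref{def:sol}, and $\kappa=F-1/(2L)$. By Theorem~\ref{thm:main}, the problem is nested exactly when $L\leq\pi/4$.

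Now let $L>\pi/2$. The potential $u_*$ is even, by uniqueness. If $x>0$ minimises $(u_*)_y$, comparison with $-x$ gives $y_2\geq0$. So for almost every $x\in(\pi/2,L)$ there is $y\in Y$ with
\[ u_*'(x)=-y_1\sin x+y_2\cos x\leq\sin x. \]
Since $u'(L)=1>\sin L$, the difference $u-u_*$ is not constant. By Theorem~\ref{thm:conv}(b), every admissible scheme converges on this problem, including that of Section~\ref{sec:CH}. The limit is $C^2$ in $X$ and satisfies the Neumann conditions, but it is not the Kantorovich potential.

\section{Conclusions}\label{sec:conclusions}

We have shown that the local equation of unequal-dimensional transport prescribes a density of local minima, and that it is solvable after the addition of a unique constant $\kappa$. Nestedness is defined through global minimisation, yet it is decided by the local operator alone. Monotone schemes converge to the Kantorovich potential whenever $\kappa=0$.

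There is a practical consequence. Mesh convergence to a regular limit does not show that the transport problem has been solved. The missing information is in the mean of the discrete solution, which is usually discarded during normalisation. Multiplied by $\epsilon_h$, it converges to $\kappa$, which bounds the error of the local model.

Three questions remain open. Our comparison argument uses the linearity of the cost in $y$, and we have not treated general costs. When $\kappa>0$, we have proved uniqueness of the solution only under Hypothesis~\ref{hyp:curv}. Finally, the convergence proof is by compactness and gives no rate in $h$.

\end{document}
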